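\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\lang}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\cp}{\pmb{R}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\md}{\mathit{md}}

\title{Communication Pattern Logic on Spheres and Manifolds: \\ A Dichotomy for Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
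Communication pattern logic has a complete axiomatization on the class of all simplicial models. We determine when it can still be axiomatized if the models must be piecewise linear spheres, balls, or manifolds. Take $n \geq 3$ agents, each with infinitely many local variables, and a language with individual knowledge, distributed knowledge for any chosen nonempty groups, and any chosen communication patterns. Consider these groups together with the in-neighbourhoods occurring in the patterns. Suppose that any two of these sets are disjoint, nested, or both of size $n-1$, and that no agent is in three of size $n-1$. Then the logic is decidable, and it is the same for spheres, balls, and manifolds. In every other case the validities are not recursively enumerable. In particular, on these classes the full logic is recursively axiomatizable for three agents and not for four or more. With four or more agents individual knowledge alone is decidable, but one pattern, in which an agent informs two others, rules out any recursive axiomatization.
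\end{abstract}

\section{Introduction} \label{sec.intro}

Epistemic logic can be interpreted on simplicial complexes, where vertices are local states and maximal simplices are global states \cite{GLR21,DGLR}. The attraction of this semantics comes from distributed computing, where the shape of a complex determines what the agents can achieve \cite{HKR}. The best-known complexes in that field have very particular shapes. Binary inputs form a sphere. Rounds of immediate snapshot turn a simplex into a ball, and a sphere into a finer sphere.

Casta\~neda, van Ditmarsch, Rosenblueth and Vel\'azquez \cite{CDRV} proposed \emph{communication pattern logic}, building on \cite{AW17,BS20}. It has modalities for distributed knowledge and for rounds in which agents pass on everything they know. They axiomatize it by reduction to the logic of distributed knowledge, and they prove that simplicial models and Kripke models have the same validities. That theorem is about \emph{all} complexes. To reason in the logic about spheres or subdivided simplices, one would like to add axioms that make it complete for those. We ask when this can be done. Let us first see why topology matters to the question.

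\begin{example} \label{ex.clock}
Agents $a$, $b$ and $c$ each have a clock that shows one of twelve hours. The clocks of $a$ and $b$ agree. A fourth agent $d$ is about to tell $a$ and $b$ all she knows. Agent $d$ knows the following.
\begin{itemize}
\item Any two clocks are at most one hour apart.
\item If $a$ and $b$ agree, then after the message $a$ considers it possible that $b$ is one hour ahead of her.
\item If $b$ is one hour ahead of $a$, then after the message $b$ considers it possible that they agree.
\end{itemize}
This is consistent. Take one local state for $d$, local states $a_i,b_i,c_i$ for each hour $i$, and the global states $\{a_i,b_i,c_i,d\}$ and $\{a_i,b_{i+1},c_i,d\}$.

However, it is false everywhere on every manifold. There, the local states that $d$ considers possible for the others form a finite sphere or disc. As this is simply connected, the readings modulo twelve lift to integer times. The last two items then give later and later times, which is impossible in a finite complex.
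\end{example}

The example suggests that some axioms are missing. We show that no recursive set of axioms can supply them, and we determine exactly which languages have this defect. The answer depends only on the family of groups whose knowledge the language can pool, by a modality for distributed knowledge or by a communication graph. We call this family \emph{tame} if any two members are disjoint or nested, with a limited exception for groups that omit just one agent (Def.~\ref{def.tame}). Otherwise it is \emph{wild}.

Our main result (Th.~\ref{th.main}) assumes at least three agents, infinitely many local variables for each, and individual knowledge in the language. It applies to every class of piecewise linear manifolds that contains all spheres or all balls. For a tame family the logic is decidable, and equal to the logic of a much larger class defined by local combinatorial conditions. For a wild family it differs from that logic, and it is not recursively enumerable. So a language ceases to be axiomatizable exactly when it begins to detect more than these local conditions. The negative half also holds for subdivided simplices and for finite shellable complexes, and it implies that the smallest sphere satisfying a formula has no computable size bound.

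Sect.~\ref{sec.structures} presents the structures. Sect.~\ref{sec.logic} presents the logic, states the dichotomy, and relates it to earlier work. Sect.~\ref{sec.wild} proves the lower bound, and Sect.~\ref{sec.tame} the matching decidability result. Sect.~\ref{sec.conclusion} lists what remains open.

\section{Structures} \label{sec.structures}

We fix a set $A$ of $n \geq 3$ \emph{agents}, also called \emph{colours}. Each agent $a$ has a countably infinite set $P_a$ of \emph{local variables}, and these sets are disjoint. A \emph{group} is a nonempty subset of $A$.

\begin{definition}[Chromatic complex]
A \emph{complex} is a family of finite sets of vertices that is closed under subsets. Its nonempty members are its \emph{faces}, and its maximal members are its \emph{facets}. It is \emph{chromatic with colours $B$} if it comes with a map $\chi$ from vertices to $B$ that is bijective on each facet.
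\end{definition}
Unless stated otherwise, complexes are chromatic with colours $A$. For a face $X$ and $B \subseteq \chi(X)$ we write $X|B$ for the set of vertices of $X$ with a colour in $B$. Facets $X,Y$ are \emph{$j$-adjacent} if they differ exactly in their vertex of colour $j$. A \emph{gallery} is a sequence of facets in which consecutive ones are adjacent.

The \emph{join} $\Omega * \Omega'$ of complexes without common vertices consists of all $X \cup X'$ with $X \in \Omega$ and $X' \in \Omega'$. In a join, a single face or vertex stands for the complex of its subsets. The \emph{link} of a face $G$ is $\lk_\Omega(G) = \{Y \mid Y \cap G = \emptyset,\ Y \cup G \in \Omega\}$, and its \emph{star} is $G * \lk_\Omega(G)$. A subcomplex is \emph{induced} if it contains each face all of whose vertices it contains.

\begin{definition}[Sphere, ball, manifold, pseudomanifold]
A \emph{ball} is a finite complex that is piecewise linearly homeomorphic to a simplex, and a \emph{sphere} is one that is piecewise linearly homeomorphic to the boundary of a simplex. A \emph{manifold} is a complex in which the link of each vertex is a sphere or a ball. A \emph{pseudomanifold} is a complex in which
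\begin{itemize}
\item each vertex lies in finitely many facets;
\item each facet has at most one $j$-adjacent facet, for each colour $j$;
\item any two facets containing a face $G$ are joined by a gallery of facets containing $G$.
\end{itemize}
\end{definition}
Spheres and balls are manifolds, and manifolds are pseudomanifolds.\footnote{Pseudomanifolds with the third property are usually called \emph{normal}. In \cite{DGLR} the word `manifold' is used for gallery-connected complexes with the second property. We use it in its topological sense.} We count $\{\emptyset\}$ as a sphere, namely the boundary of a point. The \emph{cross-polytope} $O_B$ is the sphere with two vertices of each colour in $B$, in which every choice of one vertex per colour is a facet. We use the following standard facts \cite{RS}.
\begin{itemize}
\item Links in a sphere are spheres. The join of two spheres is a sphere. The join of a sphere $\Omega$ and a ball $\Omega'$ is a ball with boundary $\Omega * \partial\Omega'$.
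\item Removing from a sphere the interior of a ball of the same dimension leaves a ball.
\item Two balls of equal dimension that meet exactly in their common boundary form a sphere. If they meet exactly in a ball of one dimension less that lies in both boundaries, they form a ball.
\end{itemize}

\begin{definition}[Simplicial model, communication pattern, update \cite{CDRV}]
A \emph{simplicial model} $\C = (\Omega,\chi,\ell)$ is a complex with a valuation $\ell(v) \subseteq P_{\chi(v)}$ for each vertex $v$. A \emph{communication graph} is a reflexive relation $R$ on $A$. The \emph{in-neighbourhood} of $a$ is $Ra = \{b \mid (b,a) \in R\}$, and $RB = \bigcup_{b \in B} Rb$. A \emph{communication pattern} $\cp$ is a nonempty set of communication graphs. The update $\C \oslash \cp$ has the facets
\[ X_R = \{ (v,\, X|R\chi(v)) \mid v \in X \} \]
for facets $X$ of $\Omega$ and $R \in \cp$. The vertex $(v,Y)$ inherits colour and valuation from $v$.
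\end{definition}

\begin{definition}[Tame and wild] \label{def.tame}
A group is \emph{large} if it has exactly $n-1$ members. Two groups \emph{overlap} if they intersect and neither contains the other. A family of groups is \emph{tame} if any two overlapping members are both large, and no agent belongs to three large members. Otherwise it is \emph{wild}.
\end{definition}
For three agents every family is tame. Adding singletons or $A$ to a family does not affect tameness.

\begin{example} \label{ex.patterns}
Let $n \geq 4$, let $I$ be the identity on $A$, and let $B$ be a group. The table classifies some patterns, mostly from \cite{CDRV}, by their families of in-neighbourhoods.
\begin{center}
\begin{tabular}{lll}
one message that may be lost & $\{I,\ I \cup \{(a,b)\}\}$ & tame \\
$a$ and $b$ inform $d$ & $\{I \cup \{(a,d),(b,d)\}\}$ & tame \\
$d$ informs $a$ and $b$ & $\{I \cup \{(d,a),(d,b)\}\}$ & wild \\
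$B$ resolves its knowledge & $\{I \cup (B \times B)\}$ & tame \\
$B$ announces its knowledge & $\{I \cup (B \times A)\}$ & wild iff $|A \setminus B| \geq 3$
\end{tabular}
\end{center}
Immediate snapshot, gossip, and the fully asynchronous pattern are wild, because every group of two agents occurs in them as an in-neighbourhood.
\end{example}

\section{Language, semantics, and the dichotomy} \label{sec.logic}

\subsection{Language and semantics}

Fix a family $\DD$ of groups that contains all singletons, and a set $\PP$ of communication patterns.

\begin{definition}[Language]
The language $\lang(\DD,\PP)$ is given by
\[ \phi ::= p_a \mid \neg\phi \mid \phi \wedge \phi \mid D_B\phi \mid [\cp,R]\phi \]
where $p_a \in P_a$, $B \in \DD$, and $R \in \cp \in \PP$. Its \emph{family of groups} is
\[ \GG = \DD \cup \{ Ra \mid R \in \cp \in \PP,\ a \in A \} \cup \{A\}. \]
\end{definition}
We abbreviate $D_{\{a\}}$ as $K_a$ and $\neg D_B \neg$ as $\hat D_B$. The \emph{full language} has all groups and all patterns.

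\begin{definition}[Semantics \cite{CDRV}]
For a facet $X$ of a simplicial model $\C$, the Boolean clauses are the usual ones, and
\[\begin{array}{lcl}
\C,X \models p_a & \text{iff} & p_a \in \ell(v) \text{ for some } v \in X \\
\C,X \models D_B\phi & \text{iff} & \C,Y \models \phi \text{ for all facets } Y \supseteq X|B \\
\C,X \models [\cp,R]\phi & \text{iff} & \C \oslash \cp, X_R \models \phi.
\end{array}\]
A formula is \emph{satisfiable on} a complex if it is true at some facet under some valuation. For a class $\KK$ of complexes, $\Log(\KK)$ is the set of formulas of $\lang(\DD,\PP)$ that are true at all facets of all members of $\KK$, under all valuations.
\end{definition}
The class $\KK$ constrains the model in which evaluation starts. It need not be closed under updates.

From \cite{CDRV} we use the following validities on all simplicial models: $D_A\phi \leftrightarrow \phi$; $[\cp,R]p_a \leftrightarrow p_a$; the commutation of $[\cp,R]$ with $\neg$ and $\wedge$; and
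\begin{equation} \label{eq.red}
[\cp,R]D_B\phi \ \leftrightarrow\ \bigwedge \{ D_{RB}[\cp,R']\phi \mid R' \in \cp,\ R'b = Rb \text{ for all } b \in B \}.
\end{equation}

\begin{proposition} \label{prop.red}
The following equivalents can be computed.
\begin{enumerate}
\item For $C \in \GG$ and Boolean $\beta$, the formula $D_C\beta$ has an equivalent in $\lang(\DD,\PP)$.
\item If $\GG$ is tame, each formula of $\lang(\DD,\PP)$ has an equivalent in $\lang(\GG \setminus \{A\},\emptyset)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first item, the cases $C \in \DD$ and $C = A$ are immediate. If $C = Ra$ with $R \in \cp \in \PP$, then $D_C\beta$ is equivalent to $[\cp,R]K_a\beta$ by (\ref{eq.red}).

For the second item, the union of two intersecting members of $\GG$ is one of them or is $A$, so it is in $\GG$. Now $RB$ is obtained from $B$ by adding the sets $Rb$ for $b \in B$ one at a time, and each of them meets $B$. Hence $B \in \GG$ implies $RB \in \GG$. Eliminating the pattern modalities from the inside out therefore only introduces groups in $\GG$. Finally we erase $D_A$.
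\end{proof}

\subsection{The dichotomy}

\begin{theorem} \label{th.main}
Let $\KK$ be a class of manifolds that contains all spheres or all balls. The following are equivalent.
\begin{enumerate}
\item $\GG$ is tame.
\item $\Log(\KK)$ is decidable.
\item $\Log(\KK)$ is recursively enumerable.
\item $\Log(\KK)$ is the logic of the class of all pseudomanifolds.
\end{enumerate}
\end{theorem}
\begin{proof}
By Th.~\ref{th.tame} below, item 1 implies items 2 and 4. Item 2 implies item 3. By Th.~\ref{th.wild} below, if item 1 fails then so do items 3 and 4.
\end{proof}

\begin{corollary}
On spheres, on balls, and on manifolds, the full language is decidable for $n=3$ and has no recursive axiomatization for $n \geq 4$. The language of individual knowledge is decidable on these classes for all $n \geq 3$. For $n \geq 4$ it has no recursive axiomatization on them once the pattern $\{I \cup \{(d,a),(d,b)\}\}$ is added.
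\end{corollary}

We can now place this result among earlier ones.

Completeness theorems for simplicial semantics are found in \cite{GLR21} for individual knowledge, in \cite{GKLR} for distributed knowledge on semi-simplicial sets, and in \cite{CDRV} for communication patterns. None of them restricts the topology of the models. Which topological properties such logics express is a question raised in \cite{DGLR,GKLR}, and \cite{CDRV} mentions the description of manifolds among its topics for further research. The sequel \cite{CDRV2} concerns update expressivity. We know of no earlier determination of whether these logics are axiomatizable on spheres or manifolds.

The closest precursor of our lower bound is the undecidability of task solvability, due to Gafni and Koutsoupias \cite{GK} and developed by Herlihy and Rajsbaum \cite{HR}. From them we take the idea of labelling local states with vertices of a complex in which contractibility of loops is undecidable. There, the task specification ties the loop to the boundary of the protocol complex. Here, a formula cannot even say that a path returns to its start. Instead, the finiteness of a link closes some power of the loop.

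Other logics are known to become undecidable on geometrically restricted models, such as $\mathbf{S5}^3$ on cubes \cite{Maddux}, which remains recursively enumerable, and logics of connected regions in the plane \cite{KNPZ}. We do not use these results. Our decision procedure is an instance of the mosaic method \cite[Ch.~6]{BRV}. The work is in assembling the pieces into a finite sphere. For that we extend the connected sum of cross-polytopes, a familiar way to build chromatic spheres \cite{KN}.

\section{Wild families are not axiomatizable} \label{sec.wild}

The lower bound holds for more than manifolds. A finite complex is \emph{Cohen--Macaulay} if the complex and each of its links has zero reduced rational homology below its dimension. A complex is \emph{locally Cohen--Macaulay} if the link of each vertex is finite and Cohen--Macaulay. Manifolds and finite shellable complexes are examples. A sphere is \emph{polytopal} if it is the boundary complex of a convex polytope. Polytopal spheres are shellable \cite{Ziegler}.

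\begin{theorem} \label{th.wild}
Let $\GG$ be wild. Let $\KK$ be a class of locally Cohen--Macaulay complexes that contains all polytopal spheres or all chromatic subdivisions of a simplex. Then $\Log(\KK)$ is not recursively enumerable, and it contains a formula that fails on a finite pseudomanifold.
\end{theorem}

We use three published results.
\begin{description}
\item[Orderable groups.] There is a finitely presented group $\Gamma$ with an undecidable word problem that has a total order invariant under multiplication on both sides \cite{BG}. In a group with such an order, every nontrivial finitely generated subgroup maps onto $\mathbb Z$ (Levi's theorem, see \cite{CR}). In particular $\Gamma$ is torsion-free.
\item[Rank selection.] If a chromatic complex is Cohen--Macaulay, then so is the subcomplex induced by the vertices with colours in any given set \cite{Stanley}.
\item[Filling loops.] A null-homotopic simplicial map from a cycle to a finite complex extends to a simplicial map on some triangulated disc whose boundary is that cycle. This is a case of relative simplicial approximation \cite{Zeeman}.
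\end{description}

\begin{proposition} \label{prop.witness}
If $\GG$ is wild, there are distinct agents $a,b,c,d$ and groups $C_a,C_b,C_c \in \GG$ such that, with $J = \{a,b,c\}$, each $j \in J$ satisfies $d \in C_j$, $j \notin C_j$, and $C_j \cap J \neq \emptyset$.
\end{proposition}
\begin{proof}
If $d$ belongs to three large members, write them as $C_j = A \setminus \{j\}$ for $j = a,b,c$. Otherwise there are overlapping $C,C' \in \GG$ that are not both large. Choose $d \in C \cap C'$, $a \in C \setminus C'$, and $b \in C' \setminus C$. If $C \cap C'$ were $A \setminus \{a,b\}$, both groups would be large. So there is a further agent $c \notin C \cap C'$. Let $C_a = C'$ and $C_b = C$, and let $C_c$ be one of $C,C'$ that omits $c$.
\end{proof}

Fix these agents and groups. Also fix a finite connected complex $\Theta$, without colours, with fundamental group $\Gamma$, and order its vertices. Given a word $w$ in the generators of $\Gamma$, we compute a formula $\phi_w$ in three steps.

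\paragraph*{An annulus} Compute a closed edge path $\theta_0,\dots,\theta_{m-1}$ in $\Theta$ that represents $w$, with $m \geq 3$. In an edge path we allow consecutive vertices to be equal. Triangulate an annulus with the triangles $\{u_i,u_{i+1},u'_i\}$ and $\{u_{i+1},u'_i,u'_{i+1}\}$, indices modulo $m$. Sending $u_i$ and $u'_i$ to $\theta_i$ defines a simplicial map $f_0$ to $\Theta$. Let $N$ be the barycentric subdivision of the annulus, where barycentres of vertices, edges and triangles have colours $a$, $b$ and $c$. Let $f$ send the barycentre of $\sigma$ to the least vertex of $f_0(\sigma)$. Then $f : N \to \Theta$ is simplicial and homotopic to $f_0$.

\paragraph*{A gallery} Choose a closed gallery $T_0,\dots,T_{r-1}$ that goes once around $N$ in the direction of increasing indices, for instance by following a boundary circle and turning around each of its vertices. Indices are now read modulo $r$. If $T_i$ and $T_{i+1}$ are $j$-adjacent, put $B_i = C_j$. Choose a vertex $z_i \in T_i$ with a colour in $B_i$. This colour is not $j$, so $z_i \in T_{i+1}$ too. Thus $z_0,\dots,z_{r-1}$ is a closed edge path that goes once around $N$, and its image under $f$ represents a conjugate of $w$.

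\paragraph*{The formula} Take distinct variables $q_j^\theta \in P_j$ for $j \in J$ and vertices $\theta$ of $\Theta$, and $p^v \in P_{\chi(v)}$ for vertices $v$ of $N$. Let $\mathsf{map}$ be the Boolean formula saying that for each $j \in J$ exactly one $q_j^\theta$ is true, and that the three vertices so selected form a face of $\Theta$ (they need not be distinct). Define
\begin{align*}
\mu_i &= \bigwedge_{v \in T_i} \bigl(p^v \wedge q_{\chi(v)}^{f(v)}\bigr), \\
\phi_w &= \mu_0 \wedge K_d \Bigl( \mathsf{map} \wedge \bigwedge_{i<r} (\mu_i \to \hat D_{B_i}\mu_{i+1}) \Bigr).
\end{align*}
By Prop.~\ref{prop.red} we may regard $\phi_w$ as a formula of $\lang(\DD,\PP)$. Since $d \in B_i$ for all $i$, its truth at a facet depends only on the star of the $d$-vertex of that facet.

\begin{proposition} \label{prop.sat}
The formula $\phi_w$ is satisfiable on a finite pseudomanifold. If $w = 1$ in $\Gamma$, it is satisfiable on a polytopal sphere and on a chromatic subdivision of a simplex.
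\end{proposition}
\begin{proof}
Let $N^+ \supseteq N$ be any complex with colours $J$ to which $f$ extends as a simplicial map. On $N^+ * O_{A \setminus J}$, make $q_j^\theta$ true at the $j$-vertices that $f$ sends to $\theta$, and make $p^v$ true at $v$ only. Then $\mathsf{map}$ holds everywhere, and $\mu_i$ holds exactly at the facets $T_i \cup Y$ with $Y$ a facet of $O_{A \setminus J}$. Such a facet differs from $T_{i+1} \cup Y$ only in a colour outside $B_i$. So $\phi_w$ holds at $T_0 \cup Y$. Taking $N^+ = N$ gives the first claim.

Let $w=1$. Then $f_0$ extends over a triangulated disc attached to each boundary circle of the annulus. This gives a two-dimensional sphere. Let $N^+$ be its barycentric subdivision, with colours and $f$ defined as on $N$. By Steinitz's theorem $N^+$ is polytopal. Hence so is $N^+ * O_{A \setminus J}$, the boundary of an iterated bipyramid. Removing a facet that avoids the $d$-vertex of $Y$ keeps $\phi_w$ true at $T_0 \cup Y$. The Schlegel diagram realizes what remains as a chromatic subdivision of the removed facet \cite{Ziegler}.
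\end{proof}

\begin{proposition} \label{prop.unsat}
If $\phi_w$ is satisfiable on a locally Cohen--Macaulay complex, then $w = 1$ in $\Gamma$.
\end{proposition}
\begin{proof}
Let $\phi_w$ be true at $X_0$, and let $v$ be the $d$-vertex of $X_0$. Let $\Lambda$ be the subcomplex of $\lk(v)$ induced by the colours in $J$. By rank selection $\Lambda$ is a finite Cohen--Macaulay complex of dimension two. So it is connected and $H_1(\Lambda;\mathbb Q) = 0$.

Since $\mathsf{map}$ holds at all facets containing $v$, the variables $q_j^\theta$ define a simplicial map $g : \Lambda \to \Theta$. The image of $\pi_1(\Lambda)$ under $g$ is a finitely generated subgroup of $\Gamma$. It does not map onto $\mathbb Z$, because $H_1(\Lambda;\mathbb Q) = 0$. Therefore it is trivial.

The implications in $\phi_w$ give an infinite sequence of facets $X_0,X_1,\dots$ such that $\mu_i$ holds at $X_i$ and $X_i|B_i \subseteq X_{i+1}$. All of them contain $v$, as $d \in B_i$. Let $x_i$ be the vertex of $X_i$ with the colour of $z_i$. Then $g(x_i) = f(z_i)$, because $\mu_i$ holds at $X_i$. Both $x_i$ and $x_{i+1}$ lie in $X_{i+1}$, so $x_0,x_1,\dots$ is an edge path in $\Lambda$.

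As $\Lambda$ is finite, $x_{kr} = x_{lr}$ for some $k<l$. The image under $g$ of the closed path between these positions represents a conjugate of $w^{l-k}$. Hence $w^{l-k}=1$, and $w=1$ because $\Gamma$ is torsion-free.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th.wild}]
By Props.~\ref{prop.sat} and \ref{prop.unsat}, $\neg\phi_w \in \Log(\KK)$ iff $w \neq 1$. The words equal to $1$ form a recursively enumerable set that is undecidable, so its complement is not recursively enumerable. For any $w \neq 1$, the formula $\neg\phi_w$ fails on a finite pseudomanifold by Prop.~\ref{prop.sat}.
\end{proof}

\begin{corollary}
If $\GG$ is wild, no computable function of a formula that is satisfiable on a sphere bounds the number of vertices of the smallest such sphere.
\end{corollary}
\begin{proof}
With such a bound, $w=1$ iff $\phi_w$ is satisfiable on a locally Cohen--Macaulay complex within the bound. Rational homology is computable, so this would decide the word problem.
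\end{proof}

The fourth agent only serves to quantify over a finite complex. Common knowledge can do that too.

\begin{corollary}
For $n \geq 3$, the formulas valid on spheres in the language with individual knowledge and common knowledge among all agents are not recursively enumerable.
\end{corollary}
\begin{proof}
On a sphere, common knowledge is truth at all facets. In $\phi_w$ replace $K_d$ by common knowledge, and take $C_a = \{b\}$ and $C_b = C_c = \{a\}$. The sphere of Prop.~\ref{prop.sat} still satisfies the formula when $w=1$. The proof of Prop.~\ref{prop.unsat} applies with the whole sphere in place of $\lk(v)$.
\end{proof}

\section{Tame families are decidable} \label{sec.tame}

\begin{theorem} \label{th.tame}
Let $\GG$ be tame. It is decidable whether a formula of $\lang(\DD,\PP)$ is satisfiable on a pseudomanifold. If it is, then it is satisfiable on a sphere and on a ball.
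\end{theorem}

By Prop.~\ref{prop.red} we may fix a formula $\phi \in \lang(\GG \setminus \{A\},\emptyset)$. Let $\Phi$ be its set of subformulas, and let $k \geq 1$ bound its modal depth $\md(\phi)$. We define a finite certificate whose existence is decidable. We then extract a certificate from any pseudomanifold satisfying $\phi$, and build a sphere and a ball from any certificate. This is done in Prop.~\ref{prop.three} for $n=3$, and in Props.~\ref{prop.good} and \ref{prop.build} for $n \geq 4$.

\subsection{Types and blocks}

\begin{definition}[Type, labelling, fulfilled face]
A \emph{type} is a set $t \subseteq \Phi$ that respects $\neg$ and $\wedge$, and that contains $\psi$ whenever it contains $D_B\psi$. We write $t \approx_j t'$ if $t$ and $t'$ contain the same variables of agents other than $j$ and the same formulas $D_B\psi$ with $j \notin B$.

A \emph{labelling} of a pseudomanifold assigns a type $\lambda(X)$ to each facet $X$, such that $\lambda(X) \approx_j \lambda(Y)$ whenever $X$ and $Y$ are $j$-adjacent. The \emph{types around} a face $G$ are the labels of the facets containing $G$. The face $G$ is \emph{fulfilled} if, whenever a formula $D_{\chi(G)}\psi \in \Phi$ is missing from a type around $G$, then $\psi$ is missing from some type around $G$.
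\end{definition}

The facets containing $G$ are connected by galleries that change only colours outside $\chi(G)$. So all types around $G$ contain the same formulas $D_{\chi(G)}\psi$. Consequently, $G$ is fulfilled if the types around it include all types around some fulfilled face with the same colours, possibly in another complex. We use this without further mention. In a simplicial model on a pseudomanifold, the sets of true members of $\Phi$ form a labelling in which every face is fulfilled.

The \emph{distance} of a vertex from a facet $X_0$ is the length of a shortest edge path from it to a vertex of $X_0$.

\begin{proposition} \label{prop.truth}
Let $X_0$ be a facet of a labelled pseudomanifold, with $\phi \in \lambda(X_0)$. If every face containing a vertex at distance less than $k$ from $X_0$ is fulfilled, then $\phi$ is true at $X_0$ under some valuation.
\end{proposition}
\begin{proof}
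Put $\ell(v) = \lambda(X) \cap P_{\chi(v)}$ for any facet $X \ni v$. By gallery connectedness the choice of $X$ is immaterial. We show by induction on $\psi \in \Phi$: if all vertices of $X$ are at distance at most $k - \md(\psi)$, then $\psi$ is true at $X$ iff $\psi \in \lambda(X)$.

Only the case $D_B\psi$ needs an argument. The induction hypothesis for $\psi$ applies to every facet $Y \supseteq X|B$. If $D_B\psi \in \lambda(X)$, then each such $\lambda(Y)$ contains $D_B\psi$ and hence $\psi$. If not, then some such $\lambda(Y)$ omits $\psi$, because $X|B$ is fulfilled.
\end{proof}

\begin{definition}[Block]
Let $H \subseteq A$ omit at most two colours. An \emph{$H$-block} is a labelled ball $F * \rho$, where the \emph{centre} $F$ is a single face with colours $H$, the \emph{rim} $\rho$ is a sphere with colours $A \setminus H$, and every face containing $F$ is fulfilled. Its \emph{hinges} are the triples $(\lambda(X),j,\lambda(Y))$ for its $j$-adjacent facets $X,Y$.
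\end{definition}
So the rim is $\{\emptyset\}$, two points, or an even cycle of length at least four.

In the last case it helps to view blocks as walks. If $A \setminus H = \{j,j'\}$, regard a hinge $(t,j,t')$ as an arc from the node $(t,j)$ to the node $(t',j')$. Going around the rim, in either direction, gives a closed walk. Conversely, a closed walk of length at least four along hinges of blocks defines a labelled ball $F * \rho$ in which all faces strictly containing $F$ are fulfilled. If its types include all types of some $H$-block, then $F$ is fulfilled too, and we have an $H$-block.

In a pseudomanifold, let $s_jX$ be the facet $j$-adjacent to $X$, or $X$ itself if there is none. Each $s_j$ is an involution. Let $\tau$ be the number of types.

\begin{proposition} \label{prop.blocks}
\leavevmode
\begin{enumerate}
\item Let $F$ be a face with colours $H$ in a labelled pseudomanifold in which all faces are fulfilled. There is an $H$-block whose types are the types around $F$, and whose hinges are the triples $(\lambda(X),j,\lambda(s_jX))$ with $X \supseteq F$ and $j \notin H$.
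\item For each $H$-block there is one with the same types and hinges and at most $8\tau^3$ facets.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a facet $X \supseteq F$. If $H = A$, use a single facet labelled $\lambda(X)$. If $A \setminus H = \{j\}$, use two facets labelled $\lambda(X)$ and $\lambda(s_jX)$. The second item is trivial in these cases.

Let $A \setminus H = \{j,j'\}$. The sequence $X,\ s_jX,\ s_{j'}s_jX,\dots$ is periodic, since $s_{j'}s_j$ permutes the finitely many facets containing $F$. Its members are closed under $s_j$ and $s_{j'}$, so they are all these facets. Label a cycle with the types along an even period of length at least four. Each face containing the centre then has the same types around it as a face with the same colours in the pseudomanifold. This proves the first item.

For the second, the arcs of the closed walk form a strongly connected graph with at most $2\tau$ nodes and $2\tau^2$ arcs. Some closed walk of length at most $4\tau^3$ uses exactly these arcs. Traverse it twice.
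\end{proof}

\subsection{Three agents}

Let $n=3$. We call an $\{h\}$-block a \emph{wheel} of colour $h$. A set $\WW$ of wheels is \emph{good} if some type in it contains $\phi$, each type in it occurs in wheels of $\WW$ of all three colours, and each hinge $(t,j,t')$ in it occurs in wheels of $\WW$ of both colours other than $j$.

\begin{proposition} \label{prop.three}
It is decidable whether a good set of wheels exists. It exists if $\phi$ is satisfiable on a pseudomanifold. If it exists, $\phi$ is satisfiable on a ball and on a sphere.
\end{proposition}
\begin{proof}
Goodness depends only on the types and hinges of the wheels, so by Prop.~\ref{prop.blocks}.2 there are finitely many sets to try. Given a model of $\phi$ on a pseudomanifold, Prop.~\ref{prop.blocks}.1 applied to all vertices gives a good set.

Let $\WW$ be good. We grow a labelled disc whose types and hinges occur in $\WW$. We start with one triangle $X_0$ whose type contains $\phi$.

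Let $v$ be a boundary vertex of the current disc, of colour $h$. The triangles around $v$ give a walk along hinges of $\WW$ with colours other than $h$. By goodness each node and each arc of this walk lies on the closed walk of a wheel of colour $h$ in $\WW$. So we can continue the walk back to its first node, and then go once around such a wheel. The resulting closed walk is a wheel that extends the star of $v$ by at least three triangles. Attach these along the two boundary edges at $v$, with all their other vertices new. We again have a labelled disc with types and hinges in $\WW$. Now $v$ is interior and all faces containing $v$ are fulfilled. The stars of earlier interior vertices are unchanged.

In each of $k$ rounds, do this for all vertices that are on the boundary when the round starts. Afterwards all vertices at distance less than $k$ from $X_0$ are interior. By Prop.~\ref{prop.truth}, $\phi$ is satisfiable on this disc.

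To get a sphere, take a second copy of the disc. In it, replace each interior edge $xy$ in turn by a path $xy'x'y$, where $x',y'$ have the colours of $x,y$, cutting both incident triangles into three. The boundary of the copy is now induced, so gluing the two discs along their boundaries gives a chromatic sphere. Extend the valuation arbitrarily. The truth of $\phi$ at $X_0$ depends only on the stars of the vertices at distance less than $k$, and these have not changed.
\end{proof}

\subsection{Four or more agents}

From now on $n \geq 4$. Call a colour $j$ \emph{rigid} if $A \setminus \{j\} \in \GG$, and \emph{free} otherwise. Let $S$ be the set of rigid colours and $H$ the set of free colours. Any three large groups have an agent in common, so tameness gives $|S| \leq 2$ and $|H| \geq 2$. A \emph{block} is now an $H$-block for this $H$.

A face is \emph{relevant} if its set of colours is in $\GG$ and does not contain $H$. Every vertex is relevant. Tameness has two further consequences.
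\begin{description}
\item[(R1)] A relevant face is a single vertex of rigid colour, or its colours form a proper subset of $H$.
\item[(R2)] The proper subsets of $H$ in $\GG$ that contain a given colour form a chain.
\end{description}
Indeed, $A$ and the large members of $\GG$ contain $H$. Any other member $B$ with $|B| \geq 2$ meets $A \setminus \{j\}$ for each rigid $j$, and cannot overlap or contain it. So $B \subseteq H$, which gives (R1). The groups in (R2) intersect and are not large, so they are nested.

For a set $T$ of types, a \emph{block over $T$} is a block with all labels in $T$.

\begin{definition}[Good set of types]
Let $T$ be a set of types and $t,t' \in T$. The pair $(t,t')$ is a \emph{$j$-step} if either $j$ is free and $t \approx_j t'$, or $j$ is rigid and $(t,j,t')$ is a hinge of a block over $T$. The set $T$ is \emph{good} if
\begin{itemize}
\item some type in $T$ contains $\phi$;
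\item each type in $T$ occurs in a block over $T$;
\item for each $t \in T$ and $D_B\psi \in \Phi \setminus t$ with $H \not\subseteq B$, a sequence of steps with colours outside $B$ leads from $t$ to a type that omits $\psi$.
\end{itemize}
\end{definition}

\begin{proposition} \label{prop.good}
It is decidable whether a good set of types exists. It exists if $\phi$ is satisfiable on a pseudomanifold.
\end{proposition}
\begin{proof}
There are finitely many sets $T$, and by Prop.~\ref{prop.blocks}.2 the conditions can be checked on blocks of bounded size. Given a model of $\phi$ on a pseudomanifold, let $T$ be the set of types of its facets. By Prop.~\ref{prop.blocks}.1 the second condition holds, and the types of any two $j$-adjacent facets form a $j$-step. If $D_B\psi$ is false at $X$, a gallery of facets containing $X|B$ leads from $X$ to a facet where $\psi$ is false. This gives the third condition.
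\end{proof}

\subsection{Patches}

Fix a good set $T$. All blocks below are over $T$. A \emph{$T$-sphere} is a labelled sphere in which the star of each face with colours $H$ is a block. We call these stars \emph{its blocks}. Each facet lies in exactly one of them. In a $T$-sphere every face that is not relevant is fulfilled: it contains a centre, or $\Phi$ has no modality for its colours.

We shall fulfil relevant faces by replacing blocks with larger balls. The difficulty is that each replacement creates new faces, which have demands of their own.

\begin{definition}[Patch, insertion]
A \emph{patch} for a block $Z = F * \rho$ is a $T$-sphere $\Pi$ that has $Z$ among its blocks, such that
\begin{description}
\item[(P1)] $Z$ is induced in $\Pi$;
\item[(P2)] for each relevant face $G$ and facet $X$ of $Z$ with $G \subseteq X$, some facet of $\Pi$ outside $Z$ contains $G$ and has the label $\lambda(X)$.
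\end{description}
Let $Z$ also be a block of a $T$-sphere $\Omega$. To \emph{insert} $\Pi$ at $Z$, make the vertices of $\Pi$ outside $Z$ new, take the union of $\Omega$ and $\Pi$, and delete the faces containing $F$. The result is denoted $\Omega \# \Pi$.
\end{definition}
By (P2), every relevant face of a patch for $Z$ lies in one of its blocks other than $Z$.

\begin{proposition} \label{prop.insert}
Let $\Pi$ be inserted at the block $Z$ of $\Omega$.
\begin{enumerate}
\item $\Omega \# \Pi$ is a $T$-sphere, and its blocks are those of $\Omega$ and of $\Pi$ other than $Z$.
\item Each relevant face of $\Omega$ or $\Pi$ is a face of $\Omega \# \Pi$ and keeps all types around it. So if it was fulfilled in either, it is fulfilled in $\Omega \# \Pi$.
\item Let $Z_0 \neq Z$ be a block of $\Omega$. A type that occurs around a relevant face on a facet outside $Z_0$ still does so after insertion. If $\Omega$ is a patch for $Z_0$, then so is $\Omega \# \Pi$.
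\end{enumerate}
\end{proposition}
\begin{proof}
Deleting the faces containing $F$ turns $\Omega$ and $\Pi$ into balls with boundary $\partial F * \rho$. By (P1) these have no other face in common, so their union is a sphere. If a facet from $\Omega$ and a facet from $\Pi$ are $j$-adjacent in it, both were $j$-adjacent to the same facet of $Z$. As $\approx_j$ is transitive, we have a labelling. A centre other than $F$ is not a face of $Z$, so its star is unchanged. This proves item 1.

Relevant faces do not contain $F$. The only facets lost are those of $Z$, and (P2) replaces each of them, around a given relevant face, by a new facet with the same label. This proves item 2 and the first claim of item 3, and hence (P2) for $Z_0$. Finally, by (P1) for $\Pi$, every new face contains a new vertex. So $Z_0$ remains induced.
\end{proof}

The \emph{trivial patch} for $F * \rho$ is $O_H * \rho$, where $F$ is a facet of $O_H$, and a facet $F' \cup e$ with $e \in \rho$ gets the label of $F \cup e$. For (P2), exchange a vertex of $F \setminus G$ for the other vertex of its colour. We need three more constructions. The first changes the type.

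\begin{proposition}[Step patch] \label{prop.step}
Let $X$ and $X'$ be facets of blocks $Z$ and $Z'$, and let $\lambda(X) \approx_j \lambda(X')$ for a free colour $j$. Some patch for $Z$ has among its other blocks a copy of $Z'$ in which $X'$ is $j$-adjacent to $X$.
\end{proposition}
\begin{proof}
Let $\rho,\rho'$ be the rims, and let $t = \lambda(X)$ and $t' = \lambda(X')$. We construct a sphere $L$ with colours $S \cup \{j\}$ and with types on its facets. The patch is $O_{H \setminus \{j\}} * L$, where each facet gets the type of its part in $L$.

If $S = \emptyset$, then $L$ is two points, with types $t$ and $t'$.

If $|S| = 1$, let $u$ and $u'$ be the labels of the other facets of $Z$ and $Z'$. Then $L$ is a cycle of eight edges with types $t,u,u,t,t',u',u',t'$, in which the first two edges share a $j$-vertex. The first two edges represent $Z$ and the last two represent $Z'$.

If $|S| = 2$, identify the edges $X|S$ and $X'|S$ with one edge $xy$. Removing it from $\rho$ and $\rho'$ leaves paths $Q$ and $Q'$ from $x$ to $y$. Draw a cycle $xyx'y'$, with alternating colours, as the equator of a two-dimensional sphere. In the northern hemisphere draw disjoint copies of $Q$ from $x$ to $y$ and from $x'$ to $y'$ (Fig.~\ref{fig.step}). This gives two regions bounded by copies of $\rho$, and one bounded by a double cover of $\rho$. Cone off each region with a new $j$-vertex. Give each triangle the type of the corresponding facet of $Z$, so that the four northern triangles on the equator get $t$. Do the same in the south with $Q'$ and $Z'$. The two regions that have the edge $xy$ in their boundary represent $Z$ and $Z'$.

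\begin{figure}[ht]
\centering
\begin{tikzpicture}[pt/.style={circle,fill=white,inner sep=1.5pt}]
\draw (0,0) circle (2);
\node[pt] (x) at (135:2) {$x$};
\node[pt] (y) at (225:2) {$y$};
\node[pt] (xx) at (315:2) {$x'$};
\node[pt] (yy) at (45:2) {$y'$};
\draw[dashed] (x) to[bend left=35] node[pos=.2,right] {$Q$} (y);
\draw[dashed] (xx) to[bend left=35] node[pos=.2,left] {$Q$} (yy);
\node at (-1.5,0) {$\rho$};
\node at (1.5,0) {$\rho$};
\node at (0,0) {\small $\rho$ twice};
\end{tikzpicture}
\caption{The northern hemisphere of $L$, before its regions are coned off}
\label{fig.step}
\end{figure}

In each case the link of a $j$-vertex of $L$ is a copy or a double cover of one of the two labelled rims, and $j$-adjacent facets have equal types or the types $t,t'$. So $O_{H \setminus \{j\}} * L$ is a $T$-sphere. Joining one facet of $O_{H \setminus \{j\}}$ with the parts that represent $Z$ and $Z'$ gives the required blocks. The part representing $Z$ is induced in $L$, so (P1) holds.

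For (P2), let $G$ be a relevant face of $Z$. If $G$ lacks a colour in $H \setminus \{j\}$, exchange the vertex of that colour. Otherwise $\chi(G) = H \setminus \{j\}$ by (R1). Then $S \neq \emptyset$, because $j$ is free, and the second copy of $\rho$ in $L$ supplies the required facet.
\end{proof}

The second construction spreads the fulfilment of one face to all faces with its colours.

\begin{proposition}[Mirror patch] \label{prop.mirror}
Let $G$ be a face of a block $Z$ with colours $B \subsetneq H$. Suppose that $Z$ has a patch $\Pi$ in which all faces containing $G$ are fulfilled. Then $Z$ has a patch in which all faces whose colours include $B$ are fulfilled.
\end{proposition}
\begin{proof}
Take $O_B * \lk_\Pi(G)$, where $G$ is a facet of $O_B$ and the other vertices of $O_B$ are new. For facets $G'$ of $O_B$ and $Y$ of the link, give $G' \cup Y$ the label of $G \cup Y$. This is a labelled sphere. Its blocks are copies of the blocks of $\Pi$ that contain $G$, and $Z$ is one of them. A face whose colours include $B$ has the same types around it as the corresponding face containing $G$ has in $\Pi$, so it is fulfilled.

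A face with all its vertices in $Z$ is a face of $\Pi$, so (P1) is inherited. For (P2), let $E$ be a relevant face of $Z$. If $G \subseteq E$, the facet given by (P2) in $\Pi$ is still present. Otherwise exchange a vertex of $G \setminus E$ for the other vertex of its colour.
\end{proof}

The third construction lets us work next to a vertex without touching its star. A patch \emph{shields} a vertex $v$ if each of its relevant faces that avoids $v$ lies in a block that avoids $v$.

\begin{proposition}[Shielding patch] \label{prop.shield}
Let $v$ be a vertex of a block $Z = F * \rho$. If its colour is free, every patch for $Z$ shields $v$. If its colour is rigid, some patch for $Z$ shields $v$.
\end{proposition}
\begin{proof}
Let $\chi(v)$ be free, and let $G$ be a face that avoids $v$. Take a facet $X \supseteq G$. If $v \in X$, replace $X$ by the facet $\chi(v)$-adjacent to it. Then $G \subseteq X$ and $v \notin X$. So $v$ is not in the centre of the block of $X$, and hence not in that block.

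Let $\chi(v)$ be rigid. Let $Q$ be $\rho$ without $v$, which is a point or a path. Its boundary is $E = \lk_\rho(v)$. Let $O$ be a copy of $O_H$ with $F$ as a facet. For each facet $\sigma$ of $O$, take a copy $O^\sigma$ of $O_H$ that has $\sigma$ as a facet and otherwise new vertices. Also take a copy $Q^\sigma$ of $Q$ with boundary $E$ and otherwise new vertices, except that $Q^F = Q$. Let $O'$ be the sphere obtained from $O$ by replacing each $\sigma$ with the other facets of $O^\sigma$. With a new vertex $v'$ of colour $\chi(v)$, put
\[ \Pi \ =\ (v * O * E) \ \cup\ \bigcup_\sigma (O^\sigma * Q^\sigma) \ \cup\ (v' * O' * E). \]
The first part is a ball with boundary $O * E$. Each ball $O^\sigma * Q^\sigma$ meets the union of the parts before it exactly in the ball $\sigma * E$, which lies in both boundaries. After all of them are attached we have a ball with boundary $O' * E$, and the last part cones it off. So $\Pi$ is a sphere.

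The link of a facet $\sigma$ of $O$ is $Q^\sigma \cup (v * E)$. The link of any other facet of $O^\sigma$ is $Q^\sigma \cup (v' * E)$. All these links are copies of $\rho$, and we label the stars as copies of $Z$. The label of a facet then depends only on its vertices of rigid colour. So $\Pi$ is a $T$-sphere with $Z$ as a block. No new edge joins two vertices of $\rho$, which gives (P1).

For (P2), let $G \subseteq F \cup e$ be relevant, with $e$ a facet of $\rho$. Then $G \cap F \neq F$. Replace $F$ by another facet containing $G \cap F$, taken from $O$ if $v \in e$ and from $O^F$ otherwise.

Finally, the blocks centred at facets of $O'$ avoid $v$. Together they contain all vertices of rigid colour other than $v$, and all faces whose colours form a proper subset of $H$. By (R1), $\Pi$ shields $v$.
\end{proof}

\subsection{Construction of the sphere}

We first fulfil one face, then all faces having a given free colour, and finally all faces near a given facet.

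\begin{proposition} \label{prop.oneface}
For each relevant face $G$ of a block $Z$, there is a patch for $Z$ in which $G$ is fulfilled.
\end{proposition}
\begin{proof}
Let $B = \chi(G)$. In a patch for $Z$, call a type \emph{reached} if it labels a facet outside $Z$ that contains $G$. In the trivial patch some type $t$ is reached. By Prop.~\ref{prop.insert}.3, insertions at blocks other than $Z$ give patches for $Z$ and keep reached types reached. We claim that if $u$ is reached and $(u,u')$ is a $j$-step with $j \notin B$, then one such insertion makes $u'$ reached.

Let $X \supseteq G$ have label $u$ and lie in a block $Y \neq Z$. If $j$ is free, take a block with a facet $X'$ labelled $u'$, and insert at $Y$ the step patch for $X$, $X'$ and $j$. Then $G \subseteq X'$. If $j$ is rigid, take a block with $j$-adjacent facets $X',X''$ labelled $u,u'$. Choose $h \in H \setminus B$, and insert at $Y$ the step patch for $X$, $X'$ and $h$. Then $G \subseteq X'$, and $G \subseteq X''$ because $j \notin B$. This proves the claim.

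As $T$ is good, finitely many insertions reach, for each $D_B\psi \in \Phi \setminus t$, a type that omits $\psi$. Then $G$ is fulfilled.
\end{proof}

\begin{proposition} \label{prop.onecolour}
For each block $Z$ and free colour $h$, there is a patch for $Z$ in which every face with a vertex of colour $h$ is fulfilled.
\end{proposition}
\begin{proof}
By (R1) and (R2), the colour sets of the relevant faces in question form a chain $B_1 \subsetneq \dots \subsetneq B_m \subsetneq H$. We show by downward induction on $i$ that every block has a patch in which all faces with colour set among $B_i,\dots,B_m$ are fulfilled. For $i = m+1$ the trivial patch will do.

Let $i \leq m$, let $Z = F * \rho$, and let $G = F|B_i$. By Prop.~\ref{prop.oneface}, take a patch $\Pi$ for $Z$ in which $G$ is fulfilled. At each block of $\Pi$ other than $Z$, insert a patch given by the induction hypothesis. The result $\Pi'$ is a patch for $Z$ in which $G$ is still fulfilled.

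Every relevant face of $\Pi$ lies in a block other than $Z$. So every relevant face of $\Pi'$ belongs to one of the inserted patches. By Prop.~\ref{prop.insert}.2, all faces of $\Pi'$ with colour set among $B_{i+1},\dots,B_m$ are therefore fulfilled. These include all relevant faces that strictly contain $G$. Thus all faces of $\Pi'$ containing $G$ are fulfilled, and Prop.~\ref{prop.mirror} gives the required patch.
\end{proof}

\begin{proposition} \label{prop.build}
If a good set of types exists, then $\phi$ is satisfiable on a sphere and on a ball.
\end{proposition}
\begin{proof}
Call a set $U$ of vertices of a $T$-sphere \emph{settled} if
\begin{description}
\item[(S1)] every face that meets $U$ is fulfilled;
\item[(S2)] every relevant face that avoids $U$ lies in a block that avoids $U$.
\end{description}
The empty set is settled. Given a settled set $U$ and a vertex $v \notin U$, we show how to make $U \cup \{v\}$ settled. Call a block \emph{available} if it contains $v$ and avoids $U$. There is one by (S2). We only insert at available blocks. This leaves the stars of the vertices in $U$ unchanged, so it preserves (S1) for $U$. It also preserves (S2) for $U$, because the inserted patch avoids $U$ and each of its relevant faces lies in one of its surviving blocks.

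Suppose $\chi(v)$ is free. At each available block insert a patch from Prop.~\ref{prop.onecolour} for $\chi(v)$. Consider a relevant face that contains $v$ and avoids $U$. If it is new, it belongs to an inserted patch. If it is old, it lay in an available block by (S2), so again it belongs to an inserted patch. Either way it is fulfilled.

Suppose $\chi(v)$ is rigid. By (R1), $\{v\}$ is the only relevant face containing $v$. Fulfil it by inserting a patch from Prop.~\ref{prop.oneface} at one available block. Then insert a patch that shields $v$ at each block that is available after this first insertion.

In both cases (S1) holds for $U \cup \{v\}$. Also, by Prop.~\ref{prop.shield}, in both cases we ended by inserting a patch that shields $v$ at every available block. To check (S2), let $G$ be a relevant face that avoids $U \cup \{v\}$. If $G$ belongs to one of these last patches, it lies in a block of that patch that avoids $v$. This block is not the deleted one, and it avoids $U$. If $G$ belongs to none of them, it was present before they were inserted, and lay in a block that avoids $U$. That block was not replaced, so it avoids $v$. Hence $U \cup \{v\}$ is settled.

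Now start with the trivial patch for a block that has a facet whose type $t_0$ contains $\phi$. Settle one vertex $v_0$ of that facet. By Prop.~\ref{prop.insert}.2, some facet $X_0 \ni v_0$ still has the label $t_0$, and from now on $X_0$ is never removed. Settle its other vertices. Then, in each of $k$ rounds, settle one by one the finitely many unsettled vertices that are neighbours of the settled set when the round starts. Insertions delete no vertices, and stars of settled vertices never change. So the final set $U$ contains all vertices at distance less than $k$ from $X_0$ in the final sphere. By (S1) and Prop.~\ref{prop.truth}, $\phi$ is satisfiable on this sphere.

The last insertion created a vertex outside $U$. By (S2) some facet therefore avoids $U$. Removing it leaves a labelled ball in which the faces meeting $U$ have the same stars. Prop.~\ref{prop.truth} applies to this ball too.
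\end{proof}

This completes the proof of Th.~\ref{th.tame}, and with it the proof of Th.~\ref{th.main}.

\section{Conclusion and further research} \label{sec.conclusion}

\paragraph*{Conclusion} For at least three agents, we determined which fragments of communication pattern logic that contain individual knowledge, and are given by a choice of groups and patterns, can be axiomatized on spheres, balls, and manifolds. The tame ones are decidable and have the same validities as on pseudomanifolds. The wild ones detect whether a loop is contractible, and have no recursive axiomatization. With four or more agents, immediate snapshot and gossip are wild.

\paragraph*{Axioms and complexity} In the tame case our decision procedure gives a recursive axiomatization, but not a short list of axiom schemes. We have not determined such a list, nor the exact complexity of validity.

\paragraph*{Other classes of complexes} We do not know whether the wild languages are decidable on pseudomanifolds. Our lower bound cannot settle this, since every $\phi_w$ is satisfiable there. At the other end, Th.~\ref{th.wild} covers the class of all chromatic subdivisions of a simplex, but not the smaller class obtained by iterating immediate snapshot, with arbitrary valuations. In such a complex, a gallery prescribed by a formula need not enclose enough room to contract the loop.

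\end{document}
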